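# Loops of the Minimal Kikuchi Graph versus Region Size: A Sharp Trade-off for Random Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pakzad and Anantharam attached to every collection of Kikuchi regions a minimal graph. Its edges are the messages that an iterative algorithm has to update, and its loops are the obstruction to exactness. Their minimization keeps the regions fixed. Larger regions can remove further loops, at a cost exponential in the region size.

In this paper we determine how many loops can be removed for a standard class of sparse models. Consider a product of $n$ potentials, placed at the vertices of a connected graph whose edges are the variables. Suppose the graph has $\beta$ independent loops and degrees at most a constant $d\ge3$. Allow regions of at most $k$ variables, where $d\le k=o(n)$, and put $L=\log_2(n/k)$. We construct an intersection-closed collection whose minimal graph has at most $(\beta+o(n))\,L/(L+2k)$ loops. For a random $d$-regular graph we prove that, with high probability, this is asymptotically optimal among all collections in which the regions containing each variable are connected. For these random models with binary variables, tables of size $n^a$, with $a>0$ fixed, therefore leave asymptotically a fraction $1/(1+2a)$ of the loops. The same law holds for pairwise models on random cubic graphs.

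## 1 Background

Consider a distribution proportional to $\prod_{r\in R_0}\alpha_r(\mathbf x_r)$, where $R_0$ is a family of sets of variables. A Kikuchi approximation of its marginals starts from a collection $R$ of nonempty sets of variables, called *regions*, such that every member of $R_0$ lies in a region. One minimizes an approximate free energy over locally consistent beliefs on the regions. The Lagrange multipliers of the consistency constraints become the messages of generalized belief propagation [14], [15].

Pakzad and Anantharam [14] identified the constraints that are needed. Let $\mathcal A(r)$ be the set of regions strictly containing $r$. Call a set of regions *linked* if it is connected when comparable regions are declared adjacent. Let $\kappa(r)$ be the number of linked components of $\mathcal A(r)$.

The *minimal graph* $S_R$ has node set $R$. For each $r$ and each linked component of $\mathcal A(r)$, it has one edge joining $r$ to a minimal member of that component. This restates Definition 1 of [14], since two parents of $r$ are equivalent for removal exactly when they lie in the same component.

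We treat graphs as undirected and allow multigraphs. The *number of loops* of a graph $\Gamma$ is

$$\ell(\Gamma):=|E(\Gamma)|-|V(\Gamma)|+\#\{\text{components of }\Gamma\}.$$

Neither $|E(S_R)|$ nor $\ell(S_R)$ depends on the choices made in forming $S_R$. When $R$ contains the pairwise intersections of its maximal regions, it is shown in [14] that local consistency implies global consistency if and only if $\ell(S_R)=0$, and that the approximation is then exact.

We need the following form of Lemma 3 of [14].

**Lemma 1.** *An upward closed, linked set of regions induces a connected subgraph of $S_R$.*

*Proof.* It suffices to treat the sets $\{r\}\cup\mathcal A(r)$, which we do by downward induction on $r$. Each linked component of $\mathcal A(r)$ is upward closed, so it is connected by induction. The graph $S_R$ joins each of them to $r$. ∎

## 2 Normal Models and the Choice of Regions

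The graph $S_R$ is minimal for a given $R$. A footnote of [14] observes that enlarging the maximal regions introduces a further trade-off. We study this trade-off by minimizing over $R$ as well.

**Definition 1.** A collection $R$ is a *$k$-cover* of $R_0$ if every region has at most $k$ variables, every member of $R_0$ lies in a region, and the regions containing any one variable are linked.

The last condition is Property (A1), the weakest of the connectivity properties in [14]. Our lower bound applies to all $k$-covers. Our construction gives covers that are closed under nonempty intersections, as in Kikuchi's original method.

Let $H$ be a simple graph with $n$ vertices and degrees at most $d$. The *normal model* on $H$ (cf. [7]) has a variable for each edge. For each vertex $v$ it has a potential on the set $\delta(v)$ of edges at $v$. If the maximal regions are not enlarged, the minimal graph has $\ell(H)$ loops.

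Throughout, $d\ge3$ is fixed, $n\to\infty$, logarithms are to base 2, and

$$d\le k=k(n)=o(n),\qquad L:=\log(n/k).$$

Our main result is that, for a uniformly random $d$-regular $H$, with high probability

$$\min_{R\text{ a }k\text{-cover}}\ell(S_R)=(1+o(1))\,\frac{L}{L+2k}\,\ell(H).\tag{1}$$

The upper bound holds for every connected $H$, with $\ell(H)+o(n)$ in place of $\ell(H)$.

Trade-offs between loops and local complexity were studied for linear codes by Halford and Chugg [8] and by Kashyap [9], using cut-set bounds. In our setting the corresponding argument deletes $\ell$ edges to leave a forest and adds their variables to every region. This gives a junction tree with regions of size at most $k(\ell+1)$. Such an argument cannot prove more than $\ell=\Omega(n/k)$, which is below (1) by a factor of order $\min(k,L)$.

The closest results concern graph embeddings. Marx [12] showed that a large sparse graph can be embedded in a suitable cubic graph on $p$ nodes with congestion $O(n\log p/p)$. Curticapean, Döring, Neuen and Wang [6] obtained this with Beneš networks, and Alon and Marx [2] showed that the logarithm is necessary. These results correspond, up to constant factors, to the large-$k$ end of (1).

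To our knowledge, the constant in (1) and the transition at $k\asymp\log n$ are new. An embedding also does not by itself bound $\ell(S_R)$ for an intersection-closed $R$, because two paths that meet, separate and meet again can create additional loops. Much of our construction is devoted to preventing this.

The following count is a guide to (1). A cubic graph with $\ell$ loops has about $2\ell$ nodes, and at each node up to $k$ variables choose between two exits. Describing the graph itself takes about $L$ bits per loop. Each loop thus supplies $L+2k$ bits, while the model demands about $\ell(H)L$ bits.

## 3 Layouts of a Collection of Regions

**Definition 2.** A *layout* of a model on a graph $\Gamma$ assigns to each variable $i$ a set $T_i$ of nodes, its *carrier*. Each carrier must induce a connected subgraph, and for each $r\in R_0$ the carriers $T_i$, $i\in r$, must have a common node. The *bag* of a node $x$ is $r_x:=\{i:x\in T_i\}$, and its *load* is $|r_x|$. The layout is *coherent* if every nonempty intersection of carriers induces a connected subgraph.

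For a normal model, $\varphi(v)$ denotes a chosen node whose bag contains $\delta(v)$. By Lemma 1, a $k$-cover $R$ gives a layout on $S_R$ with loads at most $k$. The junction graphs of [1] are also layouts.

We verify coherence by the following test.

**(C)** *Suppose each carrier is a single node, a pair of adjacent nodes, or the node set of a specified subtree. If any two specified subtrees are disjoint or intersect in a subtree, then the layout is coherent.*

Indeed, an intersection involving a carrier of the first two kinds is connected if nonempty. Any other intersection is an intersection of subtrees of one tree.

**Proposition 2.** *Take a coherent layout on $\Gamma$ with loads at most $k$. Let $R$ consist either of all nonempty intersections of bags, or only of the nonempty sets $r_x$ for nodes $x$ and $r_x\cap r_y$ for edges $xy$. Then $R$ is a $k$-cover and $\ell(S_R)\le\ell(\Gamma)$.*

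*Proof.* Label each node by its bag. Subdivide each edge $xy$, and give the new node and both new edges the label $r_x\cap r_y$. Delete everything with an empty label. The resulting graph $\Gamma'$ has $\ell(\Gamma')\le\ell(\Gamma)$. Its labels belong to $R$, and adjacent nodes have comparable labels.

The nodes whose labels contain a given variable are connected, and every region lies in a bag. Hence $R$ is a $k$-cover.

Fix $r\in R$, and let $n_r$ and $m_r$ count the nodes and edges labelled $r$. By coherence, the nodes whose labels contain $r$ induce a nonempty connected subgraph. Removing these $n_r$ nodes and $m_r$ edges from it leaves the subgraph induced by the labels in $\mathcal A(r)$. That subgraph has at least $\kappa(r)$ components, because every linked component of $\mathcal A(r)$ contains a bag. Therefore $m_r\ge n_r+\kappa(r)-1$. Summing over $r$ gives

$$|E(\Gamma')|-|V(\Gamma')|\ \ge\ \sum_{r\in R}(\kappa(r)-1)\ =\ |E(S_R)|-|R|.$$

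By Lemma 1, comparable regions lie in the same component of $S_R$. So $S_R$ has no more components than $\Gamma'$, and the result follows. ∎

## 4 A Lower Bound for Random Models

Let $H$ be $d$-regular, with $m=dn/2$ edges, and consider a layout with loads at most $k$ on a graph $\Gamma$ with $\ell$ loops. Join the components of $\Gamma$ by bridges. Replace each node of degree above 3 by a path of copies with the same bag. We may thus assume that $\Gamma$ is connected and has degrees at most 3.

Join $\varphi(u)$ to $\varphi(v)$ by a path $P_{uv}$ inside the carrier of $uv$. We use only the following property.

**(W)** *Each node is the image under $\varphi$ of at most $k$ vertices. For each set $M$ of nodes, the walks $P_{uv}$ make at most $k|M|+2n$ visits to $M$ in total.*

The slack $2n$ will be used in Section 7.

**Lemma 3.** *If (W) holds, then there are a connected multigraph $\Gamma_1$ and a map $\psi:V(H)\to V(\Gamma_1)$ with the following properties. The graph $\Gamma_1$ has degrees at most 3, has $\ell$ loops, and has at most $2\ell+3n/k$ nodes. The fibres of $\psi$ have size at most $4k$, and*

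$$\sum_{uv\in E(H)}\operatorname{dist}_{\Gamma_1}(\psi(u),\psi(v))\le 2k\ell+5n+m.\tag{2}$$

*Proof.* If $\ell\ge2$, let $M_1$ be the set of nodes of degree 3 in the 2-core of $\Gamma$. Otherwise let $M_1$ consist of one node, chosen on the cycle if there is one. Then $\Gamma-M_1$ is a forest.

Root this forest and give each node $x$ the weight $|\varphi^{-1}(x)|$. Repeatedly choose a lowest node whose remaining subtree has weight above $k$, put that node in $M_2$, and set the subtree aside. Then $|M_2|\le n/k$, and every component of $\Gamma-M_1-M_2$ has weight at most $k$.

Obtain $\Gamma^*$ from $\Gamma$ by repeatedly deleting leaves outside $M_1\cup M_2$. Let $M$ consist of $M_1$, $M_2$ and the nodes of degree 3 in $\Gamma^*$. Unless $\Gamma^*$ is a single node, its number of nodes of degree 3 equals its number of leaves plus $2\ell-2$. When $\ell\ge2$, the nodes of $M_1$ have degree 3 in $\Gamma^*$. In all cases,

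$$|M|\le2\ell+2|M_2|+1\le 2\ell+3n/k.$$

The other nodes of $\Gamma^*$ have degree 2. Suppress them to obtain $\Gamma_1$, with node set $M$. Each component of $\Gamma-M$ is attached either to one node of $M$ or to the two ends of an edge of $\Gamma_1$.

Put $\psi(v)=\varphi(v)$ if $\varphi(v)\in M$. Otherwise let $\psi(v)$ be a node of $M$ attached to the component containing $\varphi(v)$. Each fibre has size at most $k+3k$.

Finally, list $\psi(u)$, then the nodes of $M$ visited by $P_{uv}$, then $\psi(v)$. Consecutive entries are equal or adjacent in $\Gamma_1$. So the sum in (2) is at most $k|M|+2n+m$. ∎

**Theorem 4.** *There is a constant $C=C(d)$ such that, with high probability, a uniformly random $d$-regular graph $H$ has the following property. Every layout of its normal model with loads at most $k$ has more than*

$$\ell_*:=\frac{(d/2-1)\,nL-Cn\log L}{L+2k}$$

*loops. In particular, $\ell(S_R)>\ell_*$ for every $k$-cover $R$.*

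*Proof.* We work in the pairing model, which yields a simple graph with probability bounded away from zero [4]. Put

$$p_*=2\ell_*+3n/k,\qquad U=\lfloor2k\ell_*+5n+m\rfloor .$$

For large $n$ we have $0\le\ell_*\le\min(m,\,mL/2k)$. Hence, with constants independent of $C$,

$$p_*=O(n),\qquad \log p_*\le L+O(\log L),\qquad U=O(nL).$$

We first count the pairs $(\Gamma_1,\psi)$ that Lemma 3 can produce when $\ell\le\ell_*$. Up to isomorphism, $\Gamma_1$ is determined by a rooted plane spanning tree, the number of additional half-edges at each node, and a pairing of these $2\ell$ half-edges. This gives at most $2^{O(n)}p_*^{\ell_*}$ graphs. Each admits at most $p_*^n$ maps $\psi$.

Fix such a pair. Generate $H$ by repeatedly matching the first unmatched half-edge. At most $8dk\,2^t$ possible partners have their image at distance exactly $t$ from its image. There are $\binom{U+m}{m}$ sequences of distances with sum at most $U$, and there are $(2m-1)!!\ge(m/e)^m$ pairings in all. So the total distance is at most $U$ with probability at most

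$$\binom{U+m}{m}\Big(\frac{16ek}{n}\Big)^m2^U .$$

The binomial coefficient is $2^{O(n\log L)}$. The logarithm of the union bound is therefore at most

$$(\ell_*+n)L-mL+2k\ell_*+C_0n\log L=(C_0-C)\,n\log L,$$

where $C_0$ depends only on $d$. Take $C=C_0+1$. ∎

## 5 Regions of More Than Logarithmic Size

In this section and the next, $H$ is any connected graph with degrees at most $d$, and $\varepsilon\in(0,1/2)$ is fixed. The constants in $O(\varepsilon)$ and $O(\varepsilon n)$ depend only on $d$. Other constants may depend on $\varepsilon$.

Put $b=\lceil1/\varepsilon\rceil$. From a rooted spanning tree of $H$, repeatedly cut off a lowest subtree with at least $b$ vertices, and attach the final remainder to an adjacent part. This partitions $V(H)$ into at most $\varepsilon n$ connected *clusters*, each of size between $b$ and $(d+1)b$. At most $c:=d(d+1)b$ edges meet any one cluster. The number of edges between different clusters is at most

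$$F:=\ell(H)+\varepsilon n\le dn .$$

The edges between two given clusters form a *bundle*, whose *weight* is their number. Let $H'$ be the simple graph whose vertices are the clusters and whose edges are the bundles. Its degrees and weights are at most $c$.

In our layouts $\varphi$ is constant on each cluster. An edge inside a cluster has a one-node carrier, and the edges of a bundle share a carrier. Only the carriers of the bundles remain to be chosen.

We use one concentration estimate. Let $X=\sum_fX_f$ be a sum over bundles, with $0\le X_f\le c$. Suppose that the terms indexed by any matching of $H'$ are independent. Then, for fixed $\delta>0$,

$$\mathbb EX\le(1-\delta)y\quad\Longrightarrow\quad\Pr(X\ge y)\le 2c\,e^{-\Omega(y)} .\tag{3}$$

To see this, split $H'$ into $2c$ matchings. If $X\ge y$, one partial sum exceeds its mean by $\delta y/2c$, and Bernstein's inequality applies.

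The constant 2 in (1) comes from cubic graphs with nearly the smallest possible distances. There are arbitrarily large connected cubic Ramanujan Cayley graphs [5], [13]. By Corollary 2 of Lubetzky and Peres [11], in a cubic Ramanujan graph on $\nu$ nodes, all but $o(\nu)$ nodes lie within distance $\log\nu+3\log\log\nu$ of any given node. The diameter is consequently $O(\log\nu)$, and the average distance is at most $(1+o(1))\log\nu$.

**Lemma 5.** *There are a connected cubic graph $B$ on $\nu$ nodes, node sets $I,I'$ of a common size $\Delta$ with $2\le\Delta\le\varepsilon\nu$, and spanning trees $\Theta_t$ for $t\in I'$, with the following property. Write $[s,t]$ for the path from $s$ to $t$ in $\Theta_t$. Then each node lies on at most $(1+\varepsilon)\Delta^2(\log\Delta)/\nu$ of the paths $[s,t]$ with $s\in I$ and $t\in I'$.*

*Proof.* Let $B$ be one of the above Cayley graphs, let $\nu\to\infty$, and put $D=\log\nu$. Take a breadth-first tree rooted at the identity, and let $\Theta_t$ be its left translate by $t$. The paths $[s,t]$, over all nodes $s$ and $t$, form a translation-invariant family of geodesics.

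Fix a node $v$, and put

$$f_t=\#\{s:v\in[s,t]\},\qquad g_s=\#\{t:v\in[s,t]\}.$$

By invariance, $\sum_t f_t=\sum_s g_s\le(1+o(1))\nu D$. A geodesic ending at $t$ has at most one node at each distance from $t$. So invariance also gives, for each $i$,

$$\sum_{t:\ \operatorname{dist}(t,v)=i}f_t\le\nu .$$

Suppose $\operatorname{dist}(t,v)>\sqrt D$. A node counted by $f_t$ is either one of the $o(\nu)$ exceptional nodes for $t$, or lies within distance $D+3\log D-\sqrt D$ of $v$. Hence $f_t=o(\nu)$, uniformly in such $t$. It follows that

$$\sum_tf_t^2\le(\sqrt D+1)\nu^2+o(\nu)\sum_t f_t=o(\nu^2D).$$

The same argument gives $\sum_s g_s^2=o(\nu^2D)$.

Put each node in $I'$, and independently in $I$, with probability $\xi=\varepsilon/2$. For fixed $\delta>0$, Hoeffding's inequality shows that $\sum_{t\in I'}f_t$ exceeds its mean by $\delta\nu D$ with probability $o(1/\nu)$. Given $I'$, the number of selected paths through $v$ is a sum over $s\in I$ of terms bounded by $g_s$, so the same estimate applies again.

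With high probability, then, every node lies on at most $(\xi^2+o(1))\nu D$ selected paths, and both sets have size $(\xi+o(1))\nu$. Trim the larger set to the size $\Delta$ of the smaller. Since $\Delta^2(\log\Delta)/\nu=(\xi^2+o(1))\nu D$, any sufficiently large $\nu$ will do. ∎

Two of these paths may meet more than once. We repair this by passing to a cover of $B$ and using it as the switch in a butterfly-like network (cf. [10]).

**Lemma 6.** *There are constants $a$ and $\lambda_0$ such that the following holds for each $h\ge1$, with $\lambda_h=\lambda_0\Delta^{-h}$. There is a graph $\mathcal N_h$ with $O(h\Delta^h)$ nodes and edges, having $a\Delta^h$ sources and $\Delta^h$ sink sets of $a$ nodes each. It has a specified path from each source to each sink set, and:*

*(i) any two of the paths are disjoint or intersect in a path, and two paths to the same sink set coincide after their first meeting;*

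*(ii) each node lies on at most a fraction $\lambda_h$ of the paths;*

*(iii) $\ell(\mathcal N_h)\le(1+O(\varepsilon))\,h(\log\Delta)/(2\lambda_h)$.*

*Proof.* Free groups are residually finite, so $B$ has a connected finite cover of girth greater than $2\nu$. Call this cover the *switch*, and let $a$ be its number of sheets. Its *inputs* are the $a\Delta$ lifts of nodes of $I$. For $t\in I'$, its *outputs of class $t$* are the $a$ lifts of $t$. Its *routes* are the lifts of the paths $[s,t]$.

Each input starts one route of each class, and each output ends exactly $\Delta$ routes. Each node lies on at most $(1+\varepsilon)\Delta^2(\log\Delta)/\nu$ routes. By the girth condition, two routes are disjoint or intersect in a path. Two routes of class $t$ that meet continue together, since both follow $\Theta_t$ towards $t$.

The network has levels $0,\dots,h-1$. At level $j$, each word $z\in(I')^j$ has its own group of $\Delta^{h-1-j}$ switches. For $j<h-1$, join the outputs of class $t$ in group $z$ by a perfect matching to the inputs of group $zt$. Both sets have size $a\Delta^{h-1-j}$. The sources are the inputs at level 0. At the last level, the outputs of class $t$ in group $z$ form the sink set $zt$.

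The path to the sink set $t_1\cdots t_h$ takes the route of class $t_{j+1}$ at level $j$. Suppose two paths meet at some level. If they use the same class there, they continue together into the next level. If they use different classes, they enter different groups and never meet again. This proves (i).

Choose the source and the sink set uniformly and independently. By induction on $j$, the input used at level $j$ is uniform and independent of $t_{j+1}$. So the route is uniform among the $a\Delta^{h+1}$ routes of that level, and its output is uniform too. This gives (ii) with

$$\lambda_h=\frac{(1+\varepsilon)\log\Delta}{a\nu\Delta^{h-1}} .$$

There are $h\Delta^{h-1}$ switches. Each contributes $a\nu/2+1$ loops and at most $a\Delta\le\varepsilon a\nu$ connecting edges. This gives (iii). ∎

**Proposition 7.** *Suppose $k/L\to\infty$. For large $n$ there is a coherent layout with loads at most $k$ on a graph $\Gamma$ with*

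$$\ell(\Gamma)\le(\ell(H)+O(\varepsilon n))\,\frac{L}{2k}.$$

*The graph has $O(nL/k)$ nodes and edges, and the nodes $\varphi(v)$ have load at most $k/2$.*

*Proof.* Properly colour $H'$ with $\chi=c+1$ colours. Let $F_{ij}$ be the total weight of the bundles between colours $i<j$. Take the largest $h$ with $k/\lambda_h\le\varepsilon n/\chi^2$. Then $\Delta^h=\Theta(n/k)$ and $h\log\Delta=L+O(1)$.

For each pair $i<j$, take $q_{ij}=\lceil(1+\varepsilon)F_{ij}\lambda_h/k\rceil=O(1)$ copies of $\mathcal N_h$. By the choice of $h$,

$$\sum_{i<j}q_{ij}\le\big((1+\varepsilon)F+\varepsilon n\big)\lambda_h/k .\tag{4}$$

Choose $P=O(n/k)$, at least $4dn/k$ and divisible by every nonzero $q_{ij}a\Delta^h$. Add $P$ new nodes, called *hubs*, of each colour. For each pair $i<j$ with $q_{ij}>0$, connect the hubs as follows.

- Distribute the hubs of colour $i$ evenly over all sources of the $q_{ij}$ copies. Join each hub to its source.
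- Distribute the hubs of colour $j$ evenly over the words in $(I')^h$. Join each hub to all nodes of the corresponding sink set in each copy.

This adds $O(n/k)=o(nL/k)$ edges. The bounds on the size and the loops of $\Gamma$ now follow from (4) and Lemma 6.

Map each cluster independently to a uniformly random hub of its colour. The two hubs of a bundle determine a copy, a source and a sink set. Its carrier is the specified path, extended to the two hubs.

Two carriers in the same copy are disjoint or intersect in a path, by Lemma 6(i). Two carriers in different copies share at most one node, a hub, because either their colour pairs or their source hubs differ. So (C) applies.

A node in a copy for the pair $i<j$ has expected load at most $F_{ij}\lambda_h/q_{ij}\le k/(1+\varepsilon)$. By (3), its load exceeds $k$ with probability $e^{-\Omega(k)}$. The load of a hub is a sum of independent bounded terms with mean at most $k/4$, so it exceeds $k/2$ with probability $e^{-\Omega(k)}$. There are $2^{O(L)}$ nodes and $k/L\to\infty$, so some assignment satisfies all the load bounds. ∎

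## 6 Regions of Logarithmic Size

When $k$ and $L$ are comparable, both terms of $L+2k$ matter, and the graph $\Gamma$ must itself encode part of $H$. We build a cubic graph out of some of the bundles and send the other bundles through it.

**Proposition 8.** *Suppose $k/L\to\gamma\in(0,\infty)$, and put $\theta=1/(1+2\gamma)$. For large $n$ there is a coherent layout with loads at most $k$ and at most $\theta\,\ell(H)+O(\varepsilon n)$ loops. The nodes $\varphi(v)$ have load at most $k/2$.*

*Proof.* Here $k=(\gamma+o(1))\log n$. Put $s=\lceil\sqrt{\log n}\,\rceil$, and let $p$ be the least multiple of $2cs$ with $p\ge2\theta F+2\varepsilon n$.

If $H'$ has fewer than $p/2$ edges, take $\Gamma=H'$. Otherwise choose $p/2$ bundles and call them *direct*. Call the others *routed*. The routed bundles have total weight at most $(1-\theta)F=2\gamma\theta F$.

*Step 1: a cubic graph with few short cycles.* There are $\Theta(n)$ clusters meeting direct bundles. Put them in a random cyclic order. Form a multigraph $K$ from $H'$ by adding an *order edge* between each two consecutive clusters. Call a cycle of $K$ *mixed* if it contains an order edge.

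For $j\le\log n$, there are at most $(2c)^jn^i$ candidates for a cycle of length $j$ with $i\ge1$ order edges. Each occurs with probability $(O(1/n))^i$. So the expected number of mixed cycles of length $j$ is $2^{O(j)}$.

Let $g=\lfloor\eta\log n\rfloor$, where $\eta>0$ is a small enough constant. Since $K$ has bounded degrees, we can fix an order in which at most $\sqrt n$ clusters lie within distance $g$ of a mixed cycle of length at most $g$. Call these clusters *bad*.

Number the $p$ ends of the direct bundles by $\mathbb Z_p$, cluster by cluster in this order. Define a cubic multigraph $G$ on $\mathbb Z_p$ by joining $i$ to $i+c$ and joining the two ends of each direct bundle. It has at most $c$ components, so $\ell(G)\le p/2+c$.

We claim that every node on a cycle of $G$ of length at most $g/c$ belongs to a bad cluster. A step from $i$ to $i+c$ advances by between 1 and $c$ order edges. The cycle therefore gives a closed walk in $K$ of length at most $g$. This walk never backtracks and never uses two bundles in succession. Its first repeated vertex closes a mixed cycle, which proves the claim.

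*Step 2: the graph $\Gamma$.* Cut $\mathbb Z_p$ into *blocks* of $cs$ consecutive numbers. Each block splits into $c$ paths of the form $i,\,i+c,\dots,i+(s-1)c$. Call such a path a *cell*, and call $i$ its *head*. There are $P=p/s$ cells. Put

$$D=\lceil(\log n)/J+2\log\log n\rceil,\qquad\rho=4(D+2s),$$

where the constant integer $J$ is so large that $\rho\le g/c$ and $3\cdot2^\rho\le n^{1/10}$ for large $n$. From now on distances are measured in $G$. A ball of radius $\rho$ has at most $n^{1/10}$ nodes.

Add the following to $G$, making all random choices independently.

- For each block, a *block node* adjacent to its $c$ heads.
- For each cluster $A$, a node $z_A$, to which $\varphi$ maps $A$. Join $z_A$ to the block nodes of the at most two blocks containing ends at $A$. Also join it to the head of a uniformly random cell $X_A$.
- For $j=1,\dots,J-1$, a uniformly random permutation $\pi_j$ of the cells, and for each cell $x$ an edge, called a *link*, from the head of $x$ to the head of $\pi_j(x)$.

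We have added at most $JP+3\varepsilon n$ edges. The number of loops so far is at most $\theta\,\ell(H)+O(\varepsilon n)$.

We shall *discard* some bundles. A discarded bundle $AB$ receives a new edge $z_Az_B$ and the carrier $\{z_A,z_B\}$. It suffices to arrange that the expected number of discarded bundles is $o(n)$, and that the remaining carriers satisfy (C) and the load bound.

*Step 3: the direct bundles.* Discard the direct bundles that meet a bad cluster. The carrier of any other direct bundle consists of its edge in $G$ and two *halves*. The half at $A$ runs from $z_A$ through the appropriate block node and head, and then along the cell to the end of the bundle.

Two halves are disjoint or intersect in a path. If they use the same block they lie in a common tree, and otherwise they can share only a node $z_A$. When two halves meet, their clusters are at most $cs$ order edges apart.

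Suppose the two halves of one carrier meet, or two carriers meet in two different pairs of halves. Then one of the bundles concerned lies on a cycle of $K$ made of at most two bundles and at most $2cs$ order edges. This cycle is mixed, since $H'$ is simple, and its length is at most $g$. That bundle would have been discarded. So the remaining direct carriers are paths, and any two are disjoint or intersect in a path.

Direct carriers put load at most $c^2s=o(k)$ on any node.

*Step 4: random trajectories.* A *leg* from a cell $x$ starts at the head of $x$ and moves along $x$ to a uniformly random node. It then takes a uniformly random non-backtracking walk of $D$ steps in $G$. Finally it moves to the head of the cell $y$ that it has reached, along that cell. Its length is at most $\rho/4$.

Let $W(x,y)$ be the probability of ending in $y$. If $x$ is uniform, every node of the non-backtracking walk is uniform on $G$. In particular, $W$ is doubly stochastic.

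Call a cell *clean* if its head is at distance greater than $\rho$ from every cycle of $G$ of length at most $\rho$. By Step 1, at most $cn^{3/5}$ cells are not clean. From a node of a clean cell, distinct non-backtracking walks of length $D$ have distinct ends. Thus $W(x,y)\le s2^{-D}$ for clean $x$, and

$$\omega:=\frac1P\sum_{x,y}W(x,y)^2\le s2^{-D}+\frac{cn^{3/5}}{P}\le2s\,2^{-D}.$$

By the choice of $D$, we have $P\omega^J\to0$.

A *trajectory* consists of $J$ legs. If leg $j$ ends in $y$, the trajectory crosses the link to $\pi_j(y)$ and starts the next leg there. The starting cells of the legs are its *anchors*. Its transition matrix is

$$Q=W\Pi_1W\cdots\Pi_{J-1}W,$$

where $\Pi_j$ is the matrix of $\pi_j$. Inserting random permutations is a known way to speed up mixing (see [3]), and independent permutations make the calculation short. For a row vector $v$ with sum zero and a uniformly random permutation matrix $\Pi$,

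$$\mathbb E\|v\Pi W\|^2=\frac{P\omega-1}{P-1}\|v\|^2\le\omega\|v\|^2 .$$

Apply this $J-1$ times, starting from the vectors $W(x,\cdot)-1/P$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\,\frac1P\sum_{x,y}\Big|Q(x,y)-\frac1P\Big|\le(P\omega^J)^{1/2}=o(1).\tag{5}$$

Call a random trajectory *free* if its first anchor is uniform. Given the permutations, all its anchors are uniform. So it visits a given node of $G$ with probability at most

$$\frac{J(D+1+2s)}{p}=(1+o(1))\frac{\log n}{p}.\tag{6}$$

Call a trajectory *regular* if its anchors are clean and their heads are pairwise more than $\rho$ apart. Its legs then trace disjoint trees, so the whole trajectory traces a tree. Averaged over the permutations, the anchors of a free trajectory are independent and uniform. Hence it is regular with probability $1-o(1)$.

*Step 5: intersections of trajectories.* Take two free trajectories, independent given the permutations. We claim that

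$$\Pr(\text{both are regular and their intersection is nonempty and disconnected})=O(n^{1/5}/P^2).\tag{7}$$

Reveal the first trajectory and then the second, exposing values of the permutations only when they are used. Call anchor $j+1$ of the second trajectory *inherited* if the two $j$th legs end in the same cell. Given the past, any other anchor is uniform on at least $P-1$ cells. Call such an anchor a *hit* if its head is within distance $\rho$ of the head of an anchor of the first trajectory. The probability of two or more hits is $O((n^{1/10}/P)^2)$.

Suppose both trajectories are regular and there is at most one hit. A leg of the second meets at most one leg of the first, because the anchors of the first are far apart. When two legs meet, their union has no cycle, because their anchors are clean. So they intersect in a tree.

If a leg of the second trajectory meets the first trajectory, its anchor is a hit or is inherited. In the inherited case the preceding leg also meets the first trajectory, and a shared link joins the two intersections. Thus the earliest meeting leg accounts for the hit, and every later meeting leg is joined to its predecessor in this way. The intersection is connected, which proves (7).

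*Step 6: the routed bundles.* Condition on the permutations and the cells $X_A$. Let $w(\tau)$ be the probability of a trajectory $\tau$, given its first anchor. Independently for each routed bundle $AB$, oriented arbitrarily, select each trajectory $\tau$ from $X_A$ to $X_B$ with probability

$$w(\tau)\,\min\{P,\ 1/Q(X_A,X_B)\}.$$

With the remaining probability, discard the bundle. By (5), this happens with overall probability $o(1)$. The carrier of a selected trajectory is the subgraph it traces, with $z_A$ and $z_B$ attached as leaves.

Given only the permutations, a bundle receives $\tau$ with probability at most $w(\tau)/P$. This is the probability of $\tau$ as a free trajectory. Bundles that form a matching make independent selections. Two bundles with a common cluster involve three independent cells, so their joint law is at most $P$ times that of two independent free trajectories.

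Discard a routed bundle $AB$ in each of the following cases.

- Its trajectory is not regular. This has probability $o(1)$.
- Its trajectory meets the carrier of a direct bundle at $A$ or $B$. Those carriers contain $O(s)$ nodes, so by (6) this has probability $o(1)$.
- Its trajectory is regular and has a disconnected intersection with another regular selected trajectory. By (7), the expected number of such pairs is $O(n^2+nP)\cdot O(n^{1/5}/P^2)=o(n)$.

Any two surviving routed carriers are disjoint or intersect in a tree. If they share $z_A$, they also share its edge to the head of $X_A$.

Now compare a surviving routed carrier with a direct one. If the bundles share a cluster $A$, the carriers meet only in $z_A$. Otherwise they can meet only in $G$, where the direct carrier is a path with fewer than $2s$ edges. By regularity this path meets at most one leg, and its union with that leg has no cycle. So (C) holds.

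It remains to bound the loads. By (6), the routed load of a node of $G$ before any discarding has mean, given the permutations, at most

$$(1+o(1))\,\frac{2\gamma\theta F\log n}{2\theta F+2\varepsilon n}\le(1-2\delta)k$$

for some constant $\delta>0$. Discard all routed bundles that pass through a node of routed load at least $(1-\delta)k$. By (3), this discards $o(1)$ bundles per node in expectation.

Every node of $G$ now has load at most $(1-\delta)k+o(k)$. Block nodes have load $o(k)$, and each $z_A$ has load at most $c$. The expected number of discarded bundles is $o(n)$, so some outcome gives the required layout. ∎

## 7 The Trade-off between Loops and Region Size

**Theorem 9.** *Let $d\ge3$ be fixed and $d\le k=o(n)$. The normal model on any connected graph $H$ with $n$ vertices and degrees at most $d$ has an intersection-closed $k$-cover $R$ with*

$$\ell(S_R)\le\big(\ell(H)+o(n)\big)\frac{L}{L+2k},$$

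*uniformly in $H$.*

*Proof.* From any sequence of counterexamples we could pass to a subsequence along which $k/L$ converges in $[0,\infty]$. If the limit is 0, lay out $H$ on itself, with the two ends of each edge as its carrier. If the limit is infinite, use Proposition 7. Otherwise use Proposition 8. In the last two cases $\varepsilon$ may be taken arbitrarily small. Proposition 2 turns the layout into the required cover. ∎

**Corollary 10.** *Let $d\ge3$ be fixed and $d\le k=o(n)$. For the normal model on a uniformly random $d$-regular graph, the following hold with high probability.*

*A) The minimum of $\ell(S_R)$ over all $k$-covers, and also over the intersection-closed ones, is*

$$(1+o(1))\Big(\frac d2-1\Big)\,n\,\frac{L}{L+2k}.$$

*B) The minimum number of edges of $S_R$ over all $k$-covers, which is the number of message updates per iteration, is $\Theta\big(nL/(L+k)\big)$.*

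*Proof.* The random graph is connected with high probability [4]. So A) follows from Theorems 4 and 9, and it implies the lower bound in B).

For the upper bound in B), pass to subsequences as before. Use $\Gamma=H$ if $k/L$ is bounded, and Proposition 7 with $\varepsilon=1/4$ if $k/L\to\infty$. The smaller of the two collections in Proposition 2 satisfies

$$|E(S_R)|\le|R|+\ell(\Gamma)\le|V(\Gamma)|+2|E(\Gamma)|=O\big(nL/(L+k)\big).\qquad∎$$

The *pairwise model* on $H$ has a variable at each vertex and a potential on each edge, as in the Ising model.

**Corollary 11.** *For $d=3$, Theorems 4 and 9, and hence Corollary 10A, also hold for the pairwise model.*

*Proof.* For the lower bound, take a layout on a connected graph with degrees at most 3. For each edge $uv$ of $H$, choose a node $x_{uv}\in T_u\cap T_v$. In a spanning tree of $T_v$, let $\varphi(v)$ be the median of the three nodes $x_{uv}$. Let $P_{uv}$ follow these trees from $\varphi(u)$ to $x_{uv}$ and on to $\varphi(v)$. The three paths in $T_v$ overlap only at $\varphi(v)$. So (W) holds, and Section 4 applies unchanged.

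For the upper bound when $k/L\to0$, take the edges and the single vertices of $H$ as regions. Otherwise start from the layout of Proposition 7 or 8.

Each cluster is connected and has at least two vertices, so each vertex meets at most two edges between clusters. These edges form paths and cycles. They can therefore be assigned to their endpoints so that no vertex receives two. Put $T_v=T_e$ if $e$ is assigned to $v$, and $T_v=\{\varphi(v)\}$ if no edge is.

Adjacent vertices have intersecting carriers, and the layout is still coherent. Loads increase only at the nodes $\varphi(v)$. There they at most double, since every vertex meets an edge inside its cluster. So all loads are at most $k$, and Proposition 2 applies. ∎

For these random models with binary variables, a region of size $k$ needs a table with $2^k$ entries. Tables of size $n^{o(1)}$ remove only a vanishing fraction of the loops. Tables of size $n^a$, with $a>0$ fixed, leave a fraction $1/(1+2a)+o(1)$ of them. In the range $k=o(n)$, all but a vanishing fraction of the loops can be removed exactly when the permitted table size is superpolynomial.

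These results count loops and messages, and they do not bound the numerical error of the approximation. They also assume, as in [14], that regions are sets of the original variables. We do not know whether hidden state variables that encode several original variables, as allowed for codes in [8] and [9], can beat (1).
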